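# Adversarial patrolling with false alarms and missed detections

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alarm systems allow a few patrollers to protect a large area, but real sensors fire when nothing is happening and stay silent when something is. We study Patrolling Security Games with arbitrary rates of both errors. The environment is an undirected graph with unit edges and arbitrary penetration times. Signals are independent across turns, and an attack affects only the signal of the turn in which it starts. For every fixed $\varepsilon>0$, we give a randomized polynomial-time algorithm that uses $O(k\log^2 n\log\log n)$ patrollers and protects every target as well, up to an additive $\varepsilon$, as any strategy with $k$ patrollers. Here $n$ bounds the number of vertices and sensors. Our strategy faces an Attacker who sees the whole past and may forge every signal before attacking, while the benchmark faces an Attacker who sees nothing. No deadline is relaxed. A factor $\Omega(\log n)$ is necessary for such a comparison, even when false alarms are arbitrarily rare. Finally, when conditionally independent sensors must be bought from a catalogue, we obtain the same guarantee by exceeding the benchmark's sensor budget by a factor $O(\log n)$. This order is optimal unless $\mathcal{NP}=\mathcal{RP}$.

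**Keywords:** Security Games, Adversarial Patrolling, False Positives, Approximation Algorithms

## 1. Introduction

In a Security Game, a *Defender* commits to a strategy for protecting an environment and an *Attacker* responds to it. *Patrolling Security Games* place this interaction on a graph over an infinite horizon, so that the Attacker can watch the patrollers and choose its moment [2].

Basilico, De Nittis and Gatti [1] added an alarm system that detects attacks but locates them only roughly. They proved that, if detection is perfect, the Defender should wait at one vertex and move only when a signal arrives. They named false positives and missed detections as the most important extension of their model, and they also asked about multiple patrollers and about sensor deployment. We address these questions together.

### 1.1. Motivation scenarios

Consider the two applications proposed in [1]. In a wildlife reserve, animals trip fences and poachers slip past cameras. At a fair site, harmless incidents may be reported so often that each one cannot receive its own patrol.

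In both cases the Defender must patrol for attacks that raise no signal, combine frequent alarms into common trips, and react at once to rare ones. Every reaction also moves a patroller out of position, and a patient Attacker can wait until the worst run of false alarms has occurred.

### 1.2. Alarm errors and security games

Alarms were introduced in adversarial patrolling in [3], where false positives already led to an intractable model. The game with missed detections and one patroller is studied in [4] and is $\mathcal{PSPACE}$-hard. Multiple patrollers are studied in [5] under perfect detection, with detection errors left for future work. We know of no earlier approximation guarantee for the game with false positives.

### 1.3. Contributions

Our main result, Theorem 3, shows that polylogarithmically more patrollers make the game tractable, up to an additive $\varepsilon$, for all error rates. The benchmark is any strategy, with any amount of memory. The game without alarms is a special case.

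The proof shows that an arbitrary strategy can be replaced by two simple mechanisms. *Posts* answer individual signals, and *sweeps* answer batches of signals. Both can be computed efficiently, and both can be run so that the protection against a new attack does not depend on the past.

We also show that any positive false alarm rate can raise the number of patrollers needed from one to $(1-o(1))\log_2 n$ (Theorem 1). Hence the robustness to false positives anticipated in [1] fails in general. Lastly, we extend the main result to the choice of conditionally independent sensors (Theorem 10).

### 1.4. Paper structure

Section 2 defines the game and Section 3 gives the lower bounds. Section 4 treats a given alarm system and Section 5 treats its deployment. Section 6 discusses related works and Section 7 concludes.

## 2. Problem statement

Section 2.1 describes the model and Section 2.2 lists the questions we answer.

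### 2.1. Game model

#### 2.1.1. Patrolling setting

The environment is an undirected connected graph $G=(V,E)$ with unit edges. Each target $t\in T\subseteq V$ has a value $\pi(t)\in(0,1]$ and a penetration time $d(t)\in\mathbb N^+$. The Defender $\mathcal D$ chooses the initial vertices of its patrollers. Turns are numbered from $0$, and *time* $\tau$ is the beginning of turn $\tau$. Each turn has three steps.

1. The Attacker $\mathcal A$, if it has not yet attacked, waits or attacks a target. The *state* of the turn is $t$ if an attack on $t$ starts in it, and $\triangle$ otherwise.
2. The alarm system generates a signal.
3. $\mathcal D$ sees the signal and moves each patroller along at most one edge.

An attack on $t$ started in turn $\tau$ is *stopped* if a patroller is at $t$ at one of the times $\tau,\dots,\tau+d(t)$. The utility of $\mathcal A$ is $\pi(t)$ if its attack is not stopped and $0$ otherwise. The game is constant-sum.

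#### 2.1.2. Alarm signals with errors

There is a catalogue $I$ of sensors. Sensor $i$ has a cost $c_i\ge0$ and an explicit table of distributions $p_i(\cdot\mid x)$ over finitely many readings, one for each state $x\in T\cup\{\triangle\}$. Given the states, readings are independent across sensors and turns. If $J\subseteq I$ is installed, a signal $s$ is the vector of its readings, and
$$p(s\mid x)=\prod_{i\in J}p_i(s_i\mid x).$$
We write $s\sim x$ for a draw from this distribution, and we call $s\sim\triangle$ a *background* signal.

The tables are arbitrary, so they include any rates of false positives and missed detections. Devices with correlated errors can be listed as one sensor. In particular, an alarm system in the sense of [1] is a single sensor. We set $n=\max\{|V|,|I|,16\}$ and $L=\lceil\log_2n\rceil$.

A strategy of $\mathcal D$ maps its coin tosses and any finite sequence of signals to its next move.

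**Definition 1 (Guarantee).** A strategy *guarantees* $\rho\in[0,1]^T$ *against a blind Attacker* if, for all $t$ and $\tau$, an attack on $t$ started in turn $\tau$ is stopped with probability at least $\rho_t$. It guarantees $\rho$ *against an informed Attacker* if this remains true after fixing, in any way, all signals and coin tosses that precede turn $\tau$.

The Attacker of [1], who watches the patrollers' positions, lies between these two. A guarantee against an informed Attacker holds against it as well.

### 2.2. The computational questions we pose

**Question 1.** How many patrollers are needed to obtain, against an informed Attacker, the protection that $k$ patrollers obtain against a blind one?

**Question 2.** Can such a strategy be computed and executed in polynomial time?

**Question 3.** Can the sensors be chosen in polynomial time too?

## 3. Complexity results

In this section we show that logarithmic losses cannot be avoided. The first obstacle does not depend on computation.

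**Theorem 1.** *For every $m\ge1$ there is a setting on a tree with $(m+2)2^m+1$ vertices, whose alarm system always names the attacked target and raises a false alarm with probability $\varphi$ per turn, such that:*

- *one patroller guarantees $1-2^{m+1}\varphi$ to every target against a blind Attacker;*
- *for every $\varphi>0$ and every strategy with at most $m+1$ patrollers, an Attacker who sees only positions succeeds with probability arbitrarily close to $1$.*

*Proof.* Take $m+2$ paths of length $2^m$, called legs, joined at a centre. Each leg ends in a target with penetration time $2^m$. A false alarm names a uniformly random target.

A single patroller can answer every alarm that finds it at the centre and then return. It is away at time $\tau$ only if a false alarm occurred in the previous $2^{m+1}$ turns. This gives the first claim.

Now fix $\delta>0$. Call a history of positions *weak* if, conditioned on it, an immediate attack on some target is stopped with probability less than $\delta$. With at most $m+1$ patrollers, some leg is always empty, not counting the centre. Its target can be saved only by a patroller that leaves the centre at once and never pauses. After a history that is not weak, this happens with probability at least $\delta$ when that target is named. So it happens with probability at least $\delta\varphi/(m+2)$ when there is no attack.

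Apply this in consecutive phases of $2^m,2^{m-1},\dots,1$ turns, choosing an empty leg at the start of each. A patroller that descends for $2^j$ turns cannot return to the centre in the remaining $2^j-1$. If all phases succeed, then $m+1$ patrollers are away from the centre and the history is weak.

Thus, after any history, a weak one occurs within $2^{m+1}$ turns with probability at least $(\delta\varphi/(m+2))^{m+1}$. A weak history therefore occurs almost surely, and $\mathcal A$ attacks at the first one. $\square$

The second obstacle is computational. Part (i) below is essentially the hardness of covering placements proved in [5].

**Theorem 2.** *Consider instances in which $k$ patrollers and sensors of cost $B$ stop every attack. Unless $\mathcal{NP}=\mathcal{RP}$, no randomized polynomial-time algorithm guarantees $1/2$ to every target against an informed Attacker using either (i) $o(k\log n)$ patrollers, or (ii) sensors of cost $o(B\log n)$ and $k\log^{O(1)}n$ patrollers.*

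*Proof.* SET-COVER and DOMINATING-SET are $\mathcal{NP}$-hard to approximate within a constant times the logarithm of the instance size [9].

(i) Let $T=V$ and $d\equiv1$, with a free sensor that makes no errors. Patrollers on a dominating set stop every attack. Conversely, the initial positions of a strategy with a positive guarantee form a dominating set.

(ii) Take a SET-COVER instance of size $M$. Build a star with $M$ leaves per element, each a target with $d=1$. A free sensor reports whether an attack has started. For each set, a sensor of cost $1$ names the attacked leaf if its element is in the set, and is silent otherwise. A cover and one patroller stop every attack.

If the installed sensors miss an element, its $M$ leaves produce the same signal. Then $k'$ patrollers protect one of them with probability at most $2k'/M$. For polylogarithmic $k'$ and large $M$, the installed sensors must therefore form a cover. $\square$

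## 4. Patrolling with a given alarm system

In this section the installed sensors are fixed, and we prove our main result.

**Theorem 3.** *There is a randomized polynomial-time algorithm with the following property. It receives a setting, an alarm system, $k\ge1$, $\rho\in[0,1]^T$ and $\varepsilon\in(0,1/2]$. If some strategy with $k$ patrollers guarantees $\rho$ against a blind Attacker, then with probability at least $1-1/n$ it returns a strategy with*
$$O(\varepsilon^{-7}\,k\log^2n\log\log n)$$
*patrollers that guarantees $\rho_t-\varepsilon$ to every target $t$ against an informed Attacker. Each turn of this strategy is computed in polynomial time. On every input, the probability of returning a strategy without this guarantee is at most $1/n$.*

Section 4.1 introduces *plans*. Section 4.2 extracts a plan from the benchmark strategy, Section 4.3 computes plans, and Section 4.4 turns plans into a strategy. Section 4.5 combines these steps.

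We assume $\varepsilon\ge1/n$ and $k\le n$, since otherwise we can afford a patroller on every vertex. We also assume $d(t)<2n$. Indeed, one patroller circling a spanning tree protects all the other targets, which we remove from $T$.

### 4.1. Posts, sweeps and plans

A *route* $r$ from $v$ is a walk from $v$, with pauses allowed, of length $|r|\le2n$. It *covers* $t$ if it is at $t$ after at most $d(t)$ steps, possibly zero. We use two published results.

- **DEADLINE-TSP [7].** Given nonnegative target weights and deadlines, one can find in polynomial time a route from $v$ that covers at least $1/\alpha$ of the maximum possible weight. Here $\alpha=O(L)$, and we take $\alpha$ to be an integer.
- **Random partitions [8].** One can sample in polynomial time nested partitions $\mathcal P_0,\dots,\mathcal P_L$ of $V$ into *clusters*. The clusters of $\mathcal P_0$ are singletons and those of $\mathcal P_\ell$ have diameter at most $2^\ell$ in $G$. For every edge,
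$$\sum_\ell 2^\ell\Pr[\mathcal P_\ell\text{ separates its endpoints}]=O(L).$$

**Definition 2 (Post).** A *bundle* from $v$ is a list of $\alpha$ routes from $v$. It covers the targets that its routes cover, and its length is that of its longest route. A *post* consists of a vertex $v$ and a map from signals to bundles from $v$. Its *load* is the expected length of the bundle assigned to a background signal. A post is *simple* if each of its bundles repeats a single route.

A target with $d(t)\ge3$ has a *scale* $N=2^j$, defined by $3N\le d(t)<6N$. A *zone* $Z$ is a nonempty set consisting of all targets of scale $N_Z=2^j$ in one cluster of $\mathcal P_j$. Zones are disjoint. The *size* of $X\subseteq Z$ is
$$\|X\|=\sum_{\ell=0}^{j}2^\ell\cdot\#\{\text{clusters of }\mathcal P_\ell\text{ that meet }X\}.$$
Size is monotone and subadditive, and it is at least $N_Z$ when $X\ne\emptyset$. For scale $N$, *block* $b$ consists of the turns $bN,\dots,(b+1)N-1$.

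**Definition 3 (Sweep).** A *sweep* for $Z$ with budget $K_Z$ is a possibly randomized map from sequences of $N_Z$ signals to subsets of $Z$ of size at most $K_Z$.

To *plant* a signal $s$ means to put it at a uniformly random position of such a sequence and to fill the other positions with independent background signals.

**Definition 4 (Plan).** A *plan* consists of a possibly random list of posts and a sweep for each zone. Let $f(t,s)$ be the probability that some post covers $t$ under signal $s$. Let $y(t,s)$ be the probability that the sweep of the zone of $t$ outputs a set containing $t$ when $s$ is planted, with $y(t,s)=0$ if $d(t)\le2$. The *protection* of the plan is
$$u(t)=\mathbb E_{s\sim t}\min\{1,\,f(t,s)+y(t,s)\}.$$
Its *load* is the expected total load of its posts, and its *sweep cost* is $\sum_ZK_Z/N_Z$.

The next lemma will be used twice. It says that if individual signals are likely to cause an event, then the event is either likely or those signals are rare.

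**Lemma 4.** *Let $F$ be a randomized $0/1$ function of $N$ signals. Let $A$ be a set of signals such that $\Pr[F=1]\ge\varepsilon$ whenever an element of $A$ is planted. Then, on $N$ background signals,*
$$\Pr[F=1]\ge\tfrac{\varepsilon^2}{2}\min\{1,\,Np(A\mid\triangle)\}.$$

*Proof.* Let $M$ count the positions that hold an element of $A$, and let $m=\mathbb EM=Np(A\mid\triangle)$. Summing over positions gives $\mathbb E[MF]\ge\varepsilon m$. Also $\mathbb EM^2\le m+m^2$. By the Cauchy–Schwarz inequality, $\Pr[F=1]\ge\varepsilon^2m/(1+m)$. $\square$

### 4.2. From strategies to plans

A *reference plan* has $k$ simple posts, load at most $CkL$, and sweep cost at most $CkL^2/\varepsilon^3$. Here $C$ is a sufficiently large absolute constant.

**Lemma 5.** *Suppose that a strategy $\sigma$ with $k$ patrollers guarantees $\rho$ against a blind Attacker. With probability at least $1/2$ over the partitions, there is a reference plan with $u(t)\ge\rho_t-6\varepsilon$ for every $t$.*

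*Proof.* We divide the proof into steps.

*Plays.* Let $H$ be the least power of two that is at least $8n$. The *background play* runs $\sigma$ for $2H$ turns on background signals. The play $(\tau,s)$ is the same, except that the signal of turn $\tau$ is $s$.

Let $\rho(t,s)$ be the probability that $t$ is visited at one of the times $\tau,\dots,\tau+d(t)$ in play $(\tau,s)$, where $\tau$ is uniform in $\{0,\dots,H-1\}$. By assumption, $\mathbb E_{s\sim t}\,\rho(t,s)\ge\rho_t$.

Let $m_\ell$ be the expected number of moves between different clusters of $\mathcal P_\ell$ in the background play. There are at most $2Hk$ moves. By Markov's inequality, with probability at least $1/2$ the partitions satisfy
$$\sum_\ell2^\ell m_\ell=O(HkL).\tag{1}$$
Fix such partitions.

*Sweeps.* Let $Z$ have scale $N=2^j$. Let $U_{Z,b}$ be the set of targets of $Z$ visited at the times $bN,\dots,(b+7)N$. Let $\Lambda_Z$ be the mean of $\|U_{Z,b}\|$ in the background play, with $b$ uniform in $\{0,\dots,H/N-1\}$.

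The number of clusters of $\mathcal P_\ell$ visited in such a window is at most $k$ plus the number of moves between them. Each move belongs to at most seven windows, and zones of the same scale lie in different clusters. Therefore (1) gives
$$\sum_{Z:\,N_Z=N}\Lambda_Z\le2Nk+\frac{7N}{H}\sum_\ell2^\ell m_\ell=O(NkL).$$
Set $K_Z=\lfloor2\Lambda_Z/\varepsilon^3\rfloor$. There are $O(L)$ scales, so the sweep cost is $O(kL^2/\varepsilon^3)$.

The sweep places its $N$ input signals in a uniformly random block $b<H/N$, fills all other turns with background signals, and simulates $\sigma$. If $\|U_{Z,b}\|\le K_Z$, it outputs $U_{Z,b}$. Otherwise it *overflows* and outputs $\emptyset$.

*Heavy signals.* Call $s$ *heavy for $Z$* if the sweep overflows with probability at least $\varepsilon$ when $s$ is planted. On background signals it overflows with probability at most $\varepsilon^3/2$, by Markov's inequality. Lemma 4 then gives
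$$N_Z\Pr_{s\sim\triangle}[s\text{ is heavy for }Z]\le\varepsilon.\tag{2}$$
Planting $s$ produces exactly the play $(\tau,s)$ with $\tau$ uniform. The window of the block of $\tau$ contains the times $\tau,\dots,\tau+d(t)$ for each $t\in Z$. Hence $y(t,s)\ge\rho(t,s)-\varepsilon$ whenever $s$ is not heavy for the zone of $t$.

*Posts.* Draw $\tau$ uniformly from $\{0,\dots,H-1\}$. Draw also the coins of $\sigma$ and background signals for all other turns. For each patroller, create a post at its position at time $\tau$, which does not depend on the signal of turn $\tau$.

In play $(\tau,s)$, call a visit to $t$ at one of the times $\tau,\dots,\tau+d(t)$ *urgent* in either of two cases:

- $d(t)\le2$;
- $s$ is heavy for the zone $Z$ of $t$, and no signal in the $6N_Z$ turns before $\tau$ is heavy for $Z$.

The post maps $s$ to the walk of its patroller from time $\tau$ up to its last urgent visit. If there is no urgent visit, the route has length zero.

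By (2), a heavy signal occurs in those earlier turns with probability at most $6\varepsilon$. So $f(t,s)\ge\rho(t,s)-6\varepsilon$ if $s$ is heavy for the zone of $t$, and also if $d(t)\le2$. Together with the previous step, this proves $u(t)\ge\rho_t-6\varepsilon$.

*Load.* The load equals $1/H$ times the expected total length of these routes in the background play, summed over all patrollers and all $\tau<H$. Routes of length at most $2$ contribute at most $2k$.

Any longer route ends with an urgent visit to some zone $Z$ and has length less than $6N_Z$. Charge it to the triple formed by the patroller, the zone, and the block of scale $N_Z$ in which that visit occurs. The turns $\tau$ that charge a given triple lie in an interval of length $7N_Z$. By the definition of urgency, they are more than $6N_Z$ apart. So each triple is charged at most twice.

The expected number of triples of scale $2^j$ in which the patroller visits the zone during the block is at most $2Hk/2^j+m_j$. By (1), the load is at most
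$$2k+\frac{12}{H}\sum_j\big(2Hk+2^jm_j\big)=O(kL).\qquad\square$$

### 4.3. Computing a plan

We now compete with every reference plan against a known distribution $\mu$ over the targets. For the moment we treat expectations as exactly computable. Section 4.5 replaces them with estimates.

**Lemma 6.** *Given $\mu$, one can construct a plan with a deterministic list of at most $k/\varepsilon$ posts, load at most $CkL/\varepsilon$, and sweep cost at most $CkL^2/\varepsilon^4$. Its maps can be evaluated in polynomial time. Its protection $u$ satisfies*
$$\sum_t\mu_tu(t)\ge\sum_t\mu_tu^*(t)-5\varepsilon$$
*for the protection $u^*$ of every reference plan.*

*Proof.* *Bundles.* Given $v$, target weights and a length $l$, we can find a bundle of length at most $l$ that covers at least half the weight covered by the best route of length at most $l$. To do so, replace each $d(t)$ by $\min\{d(t),l\}$ and run the algorithm of [7] $\alpha$ times, setting the covered weights to zero after each run. Each run closes a $1/\alpha$ fraction of the remaining gap, and $(1-1/\alpha)^\alpha\le1/2$.

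*Posts.* Let $\theta=\varepsilon/(CkL)$. Define the residual weight $w_t(s)$ to be $0$ if a post chosen so far covers $t$ under $s$, and $\mu_tp(s\mid t)$ otherwise.

The candidate post at $v$ acts as follows. Given $s$, it computes the above bundle for the weights $w(s)$ and each $l\in\{0,\dots,2n\}$. It returns the one with the largest *surplus*, defined as
$$(\text{residual weight covered})-\theta\cdot(\text{length})\cdot p(s\mid\triangle).$$
This surplus is nonnegative because $l=0$ is allowed. Let $\Delta_v$ be its sum over all signals. While some $\Delta_v\ge\varepsilon/k$, add that post and update the weights.

The total weight is $1$. Each added post removes weight at least $\varepsilon/k$ plus $\theta$ times its load. Thus there are at most $k/\varepsilon$ posts, and their load is at most $1/\theta$. To evaluate them on a signal, we process them in the order in which they were chosen.

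At termination, consider any simple post at $v$ that has load $\lambda$ and covers total residual weight $W$. Then $W/2-\theta\lambda\le\Delta_v<\varepsilon/k$. Sum this over the $k$ posts of a reference plan, whose functions we denote by $f^*$ and $y^*$, and take expectations. We obtain
$$\sum_{t,s}w_t(s)f^*(t,s)\le2\varepsilon+2\theta CkL=4\varepsilon.\tag{3}$$

*Sweeps.* Keep the final residual weights. For a zone $Z$ of scale $N$ and an input $(s_1,\dots,s_N)$, give $t\in Z$ the weight
$$\frac1N\sum_{h=1}^Nw_t(s_h)\prod_{h'\ne h}p(s_{h'}\mid\triangle).$$
For a budget $K\le\|Z\|$, output a subset of size at most $K$ with maximum weight. This is a knapsack problem on the tree of clusters with polynomially bounded integer costs, so dynamic programming solves it.

Summing over inputs shows that this sweep maximizes $\sum_{t\in Z,s}w_t(s)y(t,s)$ among all sweeps with budget $K$. Let $G_Z(K)$ be the maximum. Put $\theta'=\varepsilon^4/(CkL^2)$ and choose $K_Z$ to maximize $G_Z(K)-\theta'K/N_Z$.

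Comparison with $K=0$ shows that the sweep cost is at most $1/\theta'$, because $\sum_ZG_Z(K_Z)\le1$. Comparison with the budgets of the reference plan gives
$$\sum_{t,s}w_t(s)y(t,s)\ge\sum_{t,s}w_t(s)y^*(t,s)-\varepsilon.\tag{4}$$
Our posts give full protection to all pairs $(t,s)$ that they cover. On the other pairs, (3) and (4) bound the total loss by $5\varepsilon$. $\square$

### 4.4. From plans to strategies

A plan ignores the possibility that the patrollers are busy when a signal arrives. We handle this by giving priority to recent signals, so that only future signals can disturb a response.

For a post, the difficulty is that a recalled patroller needs time to come back.

**Lemma 7.** *Suppose that in each turn a route from $v$ is issued, depending only on the current signal and fresh coins. Suppose that its expected length under a background signal is at most $\lambda$. Then $O(\lambda+L\log(2+\lambda/\varepsilon))$ patrollers suffice to ensure the following, whatever the past: each issued route starts at once and, if the later signals are background signals, is completed with probability at least $1-\varepsilon$.*

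*Proof.* For each $j\ge0$ with $2^j<2n$, let $\lambda_j=2^j\Pr[|r|>2^j]$, where $r$ is the route issued under a background signal. Then $\sum_j\lambda_j\le2\lambda$. Set
$$q_j=\lceil6\lambda_j\rceil+\lceil\log_2(2+2\lambda/\varepsilon)\rceil+1.$$

Each route is given to a patroller waiting at $v$. Suppose it starts in turn $\tau$. After $2^j$ steps, the patroller is *recalled* if at least $q_j$ of the turns $\tau+1,\dots,\tau+2^j-1$ issued routes longer than $2^j$. A patroller that finishes or is recalled returns to $v$ by a shortest path.

*Completion.* The count in the recall rule is binomial with mean at most $\lambda_j$. Since $q_j-1\ge2e\lambda_j$, the count reaches $q_j$ with probability at most
$$\frac{\lambda_j^{q_j}}{q_j!}\le\lambda_j\Big(\frac{e\lambda_j}{q_j-1}\Big)^{q_j-1}\le\lambda_j2^{-(q_j-1)}.$$
These probabilities sum to at most $\varepsilon$.

*Number of patrollers.* Imagine an unlimited supply at $v$, and consider any sequence of signals. Among the patrollers that start in $2^j$ consecutive turns, at most $q_j$ follow their routes for more than $2^j$ steps. Otherwise the earliest of them would have been recalled.

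A patroller that follows its route for $l$ steps is back within $2l$ turns of starting. So a patroller that is still away, and started at least $2^{j+1}$ turns ago, has followed its route for more than $2^j$ steps. Hence at most $2q_j$ absent patrollers have an age in $[2^{j+1},2^{j+2})$. At most one has age $1$, and none has age $4n$ or more. Thus $2+2\sum_jq_j$ patrollers always leave one available at $v$. $\square$

For a sweep, the difficulty is that earlier signals in the block may have been chosen by $\mathcal A$.

**Lemma 8.** *Consider a randomized map from $N=N_Z$ signals to subsets of $Z$ whose expected output size is at most $K$ on every input. Define $y$ from it as in Definition 4. Then $45K/(\varepsilon^3N)$ patrollers suffice to ensure the following, whatever the past: an attack on $t\in Z$ that raises a signal $s$ with $y(t,s)\ge2\varepsilon$ is stopped with probability at least $1-2\varepsilon$.*

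*Proof.* *Requests.* Let $Y(s)=\{t\in Z:y(t,s)\ge\varepsilon\}$. When $s$ is planted, each cluster that meets $Y(s)$ also meets the output with probability at least $\varepsilon$. Hence $\|Y(s)\|\le K/\varepsilon$.

For a cluster $Q$, apply Lemma 4 to the event that the output meets $Q$ and to the set of signals $s$ such that $Y(s)$ meets $Q$. On $N$ background signals, it follows that $\bigcup_hY(s_h)$ meets $Q$ with probability at most $2/\varepsilon^2$ times the probability that the output does. Summing over clusters with their weights,
$$\mathbb E\Big\|\bigcup_{h=1}^NY(s_h)\Big\|\le2K/\varepsilon^2.\tag{5}$$

In each turn, we estimate $y(\cdot,s)$ for the current signal by fresh simulations and threshold the estimates at $3\varepsilon/2$. By Hoeffding's inequality, polynomially many simulations suffice to obtain, with probability at least $1-\varepsilon/n$, a subset of $Y(s)$ containing every $t$ with $y(t,s)\ge2\varepsilon$. We call this subset the *request* of the turn.

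*Selection.* At the end of each block, take the longest suffix of its turns whose requests have a union $X$ of size at most $3K/\varepsilon^3$.

Consider an attack as in the statement. With probability at least $1-\varepsilon$, the estimates are accurate in its turn and in all later turns of the block. By (5) and Markov's inequality, with probability at least $1-\varepsilon$ the sets $Y$ of those later turns have a union of size at most $2K/\varepsilon^3$. When both events occur, the suffix includes the turn of the attack, and so $t\in X$.

*Movement.* For each cluster that meets $X$, up to the level of the zone, choose a representative in $X$. Join it to the representative of the parent cluster. These links connect $X$ and have total length at most $2\|X\|$. Hence some walk of length at most $4\|X\|$ visits all of $X$.

If $X\neq\emptyset$, this walk splits $X$ into at most $5\|X\|/N$ groups, each of which can be visited in $N$ turns. Send one patroller per group from a fixed vertex of $Z$. It reaches its group within $N$ turns, visits it within another $N$, and returns within another $N$.

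Three teams of $\lfloor15K/(\varepsilon^3N)\rfloor$ patrollers can therefore serve the blocks in rotation. The visit to $t$ occurs after the attack starts and at most $3N\le d(t)$ turns later. $\square$

From now on, let $R=\lceil\varepsilon^{-2}\max\{\alpha,\ln(2n^5)\}\rceil=O(L/\varepsilon^2)$.

**Lemma 9.** *Take $R$ plans produced by Lemma 6, and let $\bar u$ be the average of their protections. There is a strategy with $O(\varepsilon^{-7}kL^2\log L)$ patrollers that guarantees $\bar u(t)-5\varepsilon$ to every $t$ against an informed Attacker.*

*Proof.* Operate all posts of all plans by Lemma 7. In each turn, each post independently issues a uniformly random route of its bundle. For each zone, apply Lemma 8 to the map that picks one of the $R$ plans at random and uses its sweep.

*Protection.* Let $\bar f$ and $\bar y$ be the averages of $f$ and $y$ over the plans. Call $s$ *good* for $t$ if $\bar f(t,s)\ge\varepsilon$ or $\bar y(t,s)\ge2\varepsilon$. Then
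$$\bar u(t)\le\Pr_{s\sim t}[s\text{ is good for }t]+3\varepsilon.$$

If $\bar f(t,s)\ge\varepsilon$, at least $\varepsilon R$ posts have a bundle that covers $t$. The probability that none issues a route covering $t$ is at most $e^{-\varepsilon R/\alpha}\le e^{-1/\varepsilon}\le\varepsilon$. The first such route, in a fixed order of the posts, is completed with probability at least $1-\varepsilon$. If $\bar y(t,s)\ge2\varepsilon$, Lemma 8 applies. In both cases the attack is stopped with probability at least $1-2\varepsilon$, whatever the past.

*Number of patrollers.* There are at most $Rk/\varepsilon$ posts, with total load at most $RCkL/\varepsilon$. By Lemma 7 and the concavity of the logarithm, they need $O(\varepsilon^{-3}kL^2\log(L/\varepsilon))$ patrollers. The sweeps need at most $45\varepsilon^{-3}$ times the average sweep cost, which is $O(\varepsilon^{-7}kL^2)$. $\square$

### 4.5. Solving the game

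It remains to protect every target, rather than a random one. We use multiplicative weights [10].

**Algorithm 1 (one trial).**

1. Sample the partitions and form the zones.
2. For $a=1,\dots,R$:
   - (a) Set $\nu_t=\exp\big(\varepsilon\sum_{a'<a}(\rho_t-u_{a'}(t))\big)$, $\Phi=\sum_t\nu_t$ and $\mu_t=\nu_t/\Phi$.
   - (b) Apply Lemma 6 to $\mu$, and let $u_a$ be the protection of the resulting plan.
   - (c) If $\sum_t\mu_t(\rho_t-u_a(t))>14\varepsilon$, abandon the trial.
3. Return the strategy of Lemma 9.

*Proof of Theorem 3.* *Success.* If the benchmark exists, then with probability at least $1/2$ Lemma 5 provides a reference plan. In that case Lemma 6 bounds the sum in Step 2(c) by $11\varepsilon$ in every round. We run up to $L+1$ independent trials, so all are abandoned with probability at most $1/(2n)$.

*Guarantee.* Consider any trial that is not abandoned. Since $e^z\le1+z+z^2$ for $|z|\le1$, each round multiplies $\Phi$ by at most $e^{15\varepsilon^2}$. Let $\Phi_0\le n$ be its initial value. After the last round,
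$$\exp\big(\varepsilon R(\rho_t-\bar u(t))\big)\le\Phi\le\Phi_0\,e^{15\varepsilon^2R}.\tag{6}$$
Since $R\ge\varepsilon^{-2}\ln\Phi_0$, this gives $\bar u(t)\ge\rho_t-16\varepsilon$. By Lemma 9, the strategy guarantees $\rho_t-21\varepsilon$.

*Sampling.* We have treated $\Delta_v$, $G_Z(K)$, $u_a(t)$ and $\lambda_j$ as known. Each is the mean of a polynomially bounded random variable that can be sampled in polynomial time. For $\Delta_v$, draw $t\sim\mu$ and $s\sim t$, and divide the surplus under $s$ by $\sum_{t'}\mu_{t'}p(s\mid t')$. The ratio lies in $[0,1]$. The quantities $G_Z(K)$, $u_a(t)$ and $2^{-j}\lambda_j$ are probabilities of events that we can simulate.

For any constant $c$, Hoeffding's inequality thus gives all of them to within $n^{-c}$, with total failure probability at most $1/(2n)$. For $\lambda_j$ we use upper estimates. All thresholds, as well as $\theta$ and $\theta'$, are at least inverse polynomial in $n$, and each inequality above accumulates only polynomially many errors.

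For large enough $c$, the errors therefore fit within the slack of Step 2(c), cost less than $\varepsilon$ in protection, and change the resource bounds only by constant factors. Running the algorithm with $\varepsilon/25$ completes the proof. $\square$

**Remark 1.** Suppose that some strategy with $k$ patrollers holds $\mathcal A$ to expected utility $g$. Then it guarantees $\rho_t=\max\{0,1-g/\pi(t)\}$ against a blind Attacker. We can try all multiples of $\varepsilon$ in place of $g$ and keep the smallest that succeeds, lowering the failure probability of each run accordingly. The resulting strategy holds an informed Attacker to $g+2\varepsilon$.

## 5. Deploying the alarm system

In this section the sensors must also be chosen. Section 5.1 extends Algorithm 1 and Section 5.2 summarizes our bounds.

### 5.1. Choosing the sensors

**Theorem 10.** *Suppose that some sensor set $J^*$ of cost at most $B$, together with $k$ patrollers, guarantees $\rho$ against a blind Attacker. Given $B$, $k$, $\rho$ and $\varepsilon$, a randomized polynomial-time algorithm returns, with probability at least $1-1/n$, a sensor set of cost $O(\varepsilon^{-3}B\log n)$ and a strategy for it with the properties stated in Theorem 3.*

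We will use our sensors to imitate those of $J^*$. Under an attack, an error of order $\varepsilon$ is harmless. Under $\triangle$ it is not, because imitated false alarms could multiply the load. We therefore use a prior that strongly favours $\triangle$.

*Proof.* If $B=0$, install the free sensors and apply Theorem 3. Otherwise, start each trial with $J=\{i:c_i\le B/n\}$, which costs at most $B$.

*Potential.* Give prior weight $1$ to each target and $n^4$ to $\triangle$. Let $\beta_x(s)$ be the posterior probability of state $x$ given the signal $s$ of $J$. Define
$$\Psi_t(J)=\mathbb E_{s\sim t}\ln\frac1{\beta_t(s)},\qquad\bar p_i(\cdot\mid s)=\sum_x\beta_x(s)\,p_i(\cdot\mid x).$$
For $i\notin J$, Bayes' rule gives
$$\Gamma_i(t):=\Psi_t(J)-\Psi_t(J\cup\{i\})=\mathbb E_{s\sim t}\,\mathrm{KL}\big(p_i(\cdot\mid t)\,\big\|\,\bar p_i(\cdot\mid s)\big)\ge0.$$
In particular, $0\le\Psi_t(J)\le\Psi_t(\emptyset)\le\ln(2n^4)$.

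*Algorithm.* In Step 2(a), multiply $\nu_t$ by $e^{\Psi_t(J)}$. Before Step 2(b), repeat the following as long as possible: find $i\notin J$ such that
$$\gamma_i:=\sum_t\mu_t\big(1-e^{-\Gamma_i(t)}\big)\ge\varepsilon^2c_i/B,$$
add it to $J$, and recompute $\mu$. Each plan ignores the sensors bought after it, so its load and protection do not change.

*Cost and guarantee.* Buying $i$ multiplies $\Phi$ by $1-\gamma_i\le e^{-\varepsilon^2c_i/B}$. Initially $\Phi_0\le2n^5$, and at all times $\Phi\ge e^{-\varepsilon R}$. The total cost $c$ of the purchases therefore satisfies
$$\varepsilon^2c/B\le\ln(2n^5)+15\varepsilon^2R+\varepsilon R=O(L/\varepsilon).$$
Since $\Psi_t\ge0$, inequality (6) still holds, and so does the resulting guarantee. It remains to show that Step 2(c) passes whenever Lemma 5 provides a reference plan for $J^*$.

*Imitation.* Consider the set $J$ when Step 2(b) is reached. Translate its signal $s$ into a signal of $J^*$ as follows. Keep the readings of $J\cap J^*$, and draw the reading of each $i\in J^*\setminus J$ independently from $\bar p_i(\cdot\mid s)$. Let $\delta_x$ be the total variation distance between the translated signal and the true signal of $J^*$ in state $x$.

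In state $t$, the divergence of the true joint readings of $J\cup J^*$ from the imitated ones is $\sum_{i\in J^*\setminus J}\Gamma_i(t)$, by conditional independence. The Bretagnolle–Huber inequality $\mathrm{TV}^2\le1-e^{-\mathrm{KL}}$ (see [11]) gives
$$\delta_t^2\le\sum_{i\in J^*\setminus J}\big(1-e^{-\Gamma_i(t)}\big).$$
No further sensor qualifies for purchase, so
$$\sum_t\mu_t\delta_t\le\Big(\sum_{i\in J^*\setminus J}\gamma_i\Big)^{1/2}\le\varepsilon.$$

In state $\triangle$, each imitated reading is within distance $1-\beta_\triangle(s)$ of the true one. Moreover, $p(s\mid\triangle)(1-\beta_\triangle(s))\le n^{-4}\sum_tp(s\mid t)$. Summing over signals and sensors gives $\delta_\triangle\le n^{-2}\le\varepsilon/n$.

*Reference plan.* Feed translated signals to the reference plan for $J^*$. The sweeps translate each input independently. For the posts, draw a translation of every signal in advance, which gives a random list of simple posts.

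The sweep budgets are unchanged. The load grows by at most $2nk\delta_\triangle\le2k$, which we absorb into $C$. Translating the background inputs of a sweep changes $y$ by at most $n\delta_\triangle\le\varepsilon$. By the concavity of $\min\{1,\cdot\}$, the protection of $t$ drops by at most $\delta_t+\varepsilon$.

We thus have a reference plan for $J$ whose $\mu$-average protection is at least $\sum_t\mu_t\rho_t-8\varepsilon$. By Lemma 6, the sum in Step 2(c) is at most $13\varepsilon$.

*Sampling.* Since $\mathbb E_{s\sim t}[1/\beta_t(s)]\le2n^4$, the variable $\ln(1/\beta_t(s))$ has variance $O(L^2)$. A median of sample means therefore estimates $\Psi_t$, and hence $\Gamma_i(t)$, to inverse-polynomial accuracy with high probability. The purchase thresholds are at least $\varepsilon^2/n$, so the sampling argument of Section 4.5 applies. $\square$

### 5.2. Summary of results

Table 1 lists the factors by which our resources exceed those of the benchmark, for a fixed additive loss $\varepsilon$.

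| Question | Resource | Upper bound | Lower bound |
|---|---|---|---|
| 1 | Patrollers | $O(\log^2n\log\log n)$ | $\Omega(\log n)$, unconditionally |
| 2 | Patrollers, in polynomial time | $O(\log^2n\log\log n)$ | $\Omega(\log n)$, unless $\mathcal{NP}=\mathcal{RP}$ |
| 3 | Sensor cost, with polylogarithmically more patrollers | $O(\log n)$ | $\Omega(\log n)$, unless $\mathcal{NP}=\mathcal{RP}$ |

*Table 1: Bounds for Questions 1–3.*

## 6. Related works

The closest works are those of Section 1.2. The model of [1] has also been extended to multiple attacks, under perfect detection [6]. A separate line of research coordinates patrollers with mobile sensors and strategic signalling [12], including uncertain detections [13]. Those games do not involve an unbounded stream of false alarms. Repeated displacement of guards by an adversary is the subject of eternal domination [14], which is close in spirit to Theorem 1.

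On the routing side, we use the algorithms of [7, 8] as black boxes. Friggstad and Swamy [15] obtain a constant factor for DEADLINE-TSP in almost quasi-polynomial time. Grouping targets by the order of magnitude of their deadlines is used for persistent monitoring without alarms in [16]. Our separation of heavy signals from the others resembles the treatment of exceptional outcomes in stochastic load balancing [17].

For sensor selection, Krause and Guestrin show that information gain is submodular under conditional independence [18], while decision-theoretic value of information is not [19]. Chen, Hassani and Krause [20] give guarantees for adaptive Bayesian testing with binary noisy tests. In Section 5, imitating one experiment by another is Blackwell's idea [21], and using entropy to bound the number of informative observations is familiar from correlation rounding [22]. Our setting additionally needs a guarantee for each target and almost exact imitation when no attack occurs.

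## 7. Conclusions and future research

We have shown that, for arbitrary rates of false positives and missed detections in the model of Section 2, polylogarithmically more patrollers match any strategy up to an additive $\varepsilon$. The resulting strategy is computed in polynomial time and remains safe after any sequence of earlier signals. The sensors can be selected at the same time, with an overspend of optimal order.

Several problems remain open. Our bounds for the number of patrollers differ by a factor $\log n\log\log n$, and we have not optimized the dependence on $\varepsilon$ or evaluated the algorithm experimentally. Our results do not approximate the value of the game for an unchanged number of patrollers. Finally, the proofs rely on undirected edges, on independence across turns, and on an attack affecting a single signal. It would be useful to handle false alarms that come in bursts and evidence that accumulates during an attack.

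## Appendix A. Notation

| Symbol | Meaning |
|---|---|
| $T$, $\pi(t)$, $d(t)$ | Targets, values, penetration times |
| $\triangle$ | State of a turn in which no attack starts |
| $I$, $J$, $c_i$ | Catalogue, installed sensors, sensor cost |
| $n$, $L$ | $\max\{\lvert V\rvert,\lvert I\rvert,16\}$ and $\lceil\log_2n\rceil$ |
| $\rho_t$ | Required probability of stopping an attack on $t$ |
| $\alpha$ | DEADLINE-TSP ratio and number of routes in a bundle |
| $Z$, $N_Z$, $K_Z$ | Zone, its scale, its sweep budget |
| $\lVert X\rVert$ | Size of a subset of a zone |
| $f$, $y$, $u$ | Coverage by posts, coverage by sweeps, protection of a plan |
| $R$ | Number of plans combined in the final strategy |
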